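\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}{Construction}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Logarithmic Shares Tolerate Only Logarithmic Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Planted subgraph problems yield computational secret sharing schemes for $k$ parties with public information and shares of $O(\log k)$ bits. For graphs, Bogdanov, Jones, Rosen and Zadik (TCC 2024) gave evidence that such a scheme survives the leakage of logarithmically many shares, and showed that its underlying assumption fails beyond that point. We ask whether a different scheme could tolerate more.

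\smallskip

We prove that none can. For every constant $C$ there is an explicit graph on which every scheme with $C\log k$-bit shares is broken in polynomial time by an independent set of $O_C(\log k)$ parties. The result is unconditional. Under the partite planted clique conjecture, it is optimal up to the constant.

\smallskip

Consequently, graph access structures require computational shares of $\omega(\log k)$ bits, which is also sufficient given exponentially secure pseudorandom generators. The best published lower bound that we know in this model is $\Omega(\log\log k)$. For an explicit $3$-uniform hypergraph we further show that $\sigma$-bit shares can be broken in time $2^{O(\sigma)}$, for all $\sigma$ up to $\Omega(\sqrt k)$.
\end{abstract}

\maketitle

\section{Introduction}

In secret sharing with public information, a dealer publishes a long string and hands each of $k$ parties a short private share. If the shares are as long as cryptographic keys, encryption gives a scheme for every graph of qualified pairs. If they have only $O(\log k)$ bits, an efficient attacker can try every value of any one share. Abram, Beimel, Ishai, Kushilevitz and Narayanan~\cite{ABIKN} discovered that computational security is possible even then. From planted clique and planted subgraph assumptions they built, for every graph $R$ on the parties, a scheme in which the edges of $R$ can reconstruct a secret bit and the non-adjacent pairs learn nothing.

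Bogdanov, Jones, Rosen and Zadik~\cite{BJRZ} considered larger coalitions. Their low-degree analysis supports the security of a scheme with shares of $(1+\epsilon)\log k$ bits against independent sets of up to $\Omega(\epsilon \log k)$ parties. They also observed that their assumption is false once a constant factor more shares have leaked. This raises a question that we have not seen asked:
\begin{center}
\emph{is the limit on leakage a weakness of planted subgraphs,\\ or does it apply to every scheme with logarithmic shares?}
\end{center}

We show that it applies to every scheme. Our attack knows nothing about the dealer or the hardness assumption. It queries the reconstruction algorithm, forms a zero-sum game from the answers, and reads the secret off the value of the game. The precise statements are in Section~\ref{sec:main}.

\subsection{Secret sharing and leakage}
Logarithms are in base two. Let $R$ be an $r$-uniform hypergraph on $k$ parties. A set of parties is \emph{independent} if it contains no hyperedge.

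\begin{definition}
A \emph{scheme} for $R$ with share size $\sigma\ge1$ has two parts. A randomized dealer maps a secret $s\in\{0,1\}$ to public information $P$ and shares $x\in\Sigma^k$, where $\Sigma=\{0,1\}^\sigma$. A deterministic\footnote{If reconstruction is randomized, include its coins in $P$. The attacker can sample them.} reconstruction algorithm outputs a bit $\Rec(P,e,a)$ for each $e\in R$ and $a\in\Sigma^e$. The scheme has \emph{error} $\delta$ if $\Pr[\Rec(P,e,x_e)\ne s]\le\delta$ for all $s$ and $e$. It is \emph{efficient} if $\Rec$ runs in time $\poly(k)$.
\end{definition}

\begin{definition}
An \emph{attack} by an independent set $L$ is a randomized circuit that is given $P$, the leaked shares $x_L$, and oracle access to $\Rec(P,\cdot,\cdot)$. Its \emph{advantage} is its acceptance probability when $s=1$ minus its acceptance probability when $s=0$.
\end{definition}

For an efficient scheme the oracle can be removed at polynomial cost. A scheme tolerates \emph{leakage} $\ell$ if no independent set of at most $\ell$ parties has a polynomial-size attack with constant advantage. This is a weak requirement, which only strengthens a lower bound.

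In the scheme of~\cite{ABIKN,BJRZ}, $P$ contains a random hypergraph on $n=k^{1+\epsilon}$ vertices and a masked copy of a $k$-vertex induced subhypergraph. A share is the location of one vertex of this copy. The analysis in~\cite{BJRZ} covers leakage of order $(\epsilon\log n)^{1/(r-1)}$. In the other direction, $\ell$ leaked shares impose $\binom{\ell}{r-1}$ constraints on the location of any further vertex. When this number exceeds $\log n$, the location can be found by enumeration.

Enumeration succeeds there because wrong locations violate the constraints. In a general scheme they need not. For example, if $R$ is a star, give a random bit to the center and its sum with $s$ to each leaf. However many leaves are corrupted, both values of the center's share remain consistent, and they point to different secrets. A general attack must work even when every honest party has consistent shares for both secrets.

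\subsection{Earlier lower bounds}
The closest earlier work is~\cite{ABIKN}. It proves that computational threshold schemes with public information need shares of $\Omega(\log\log k)$ bits, and that computational security does not help with one-bit shares. We know of no published bound in this model that excludes $O(\log k)$-bit shares for any access structure.

Against unbounded attackers more is known. The entropy method gives share size $\Omega(\log k)$ for graphs~\cite{vD,Csi05}, $\Omega(\sqrt k)$ for $3$-uniform hypergraphs~\cite{Bei}, and $\Omega(k/\log k)$ for general access structures~\cite{Csi97}, recently improved to $\Omega(k)$~\cite{Wil}. These arguments do not yield efficient attacks. For large $C$ the cited bounds on graphs do not imply our theorem even if efficiency is ignored, since their constant is fixed and their coalitions are large. Information-theoretic security against bounded coalitions is studied under the name of robust conditional disclosure of secrets~\cite{ABNP}.

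Several of our ingredients have precedents. For linear schemes, Beimel, G\'al and Paterson~\cite{BGP} obtain lower bounds from coalitions made of the neighbors of the two endpoints of an edge. Estimating neighborhood averages from a small sample and then solving a linear program is the method of Arora, Karger and Karpinski~\cite{AKK} for dense optimization problems. Our graph uses Aaronson's Forrelation distribution~\cite{Aar}. It profits from a bias $\beta$ that costs only $\beta^2$ in information, as does Raz's counterexample to strong parallel repetition~\cite{Raz}.

\section{Our result}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ for which the following holds. Let $C\ge1$, $0<\epsilon\le1/2$ and $B=C/\epsilon^2$, and assume that $\log k\ge c_0B\log^3B$. There is an explicit bipartite graph $R$ on $k$ vertices such that, for every scheme for $R$ with share size $\sigma\le C\log k$ and error $\delta$, some independent set $L$ with
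\[ |L|\le 2^{c_0B\log^2B}\cdot\log k \]
has an attack of size $\poly(k,2^\sigma)$ and advantage at least $1-2\delta-\epsilon$.
\end{theorem}

For constant $C$ and $\epsilon$, the coalition has $O(\log k)$ members and the attack has polynomial size. The coalition can be drawn from a distribution that does not depend on the scheme, and the attack is a uniform algorithm once the coalition is listed.

\begin{corollary}\label{cor:main}
Fix $r\ge2$ and a function $\ell(k)=\omega(\log k)$. There is a family of $r$-uniform hypergraphs for which no efficient scheme with share size $O(\log k)$ and error $1/3$ tolerates leakage $\ell(k)$. In particular, secrecy against all independent sets requires share size $\omega(\log k)$, already for graphs.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} on $k-r+2$ vertices, with $\epsilon=1/12$ and with $C$ tending to infinity slowly enough. Add the same $r-2$ new parties to every edge and to the coalition. Their shares can be regarded as public information. The advantage is at least $1/4$.
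\end{proof}

Three aspects of these statements cannot be improved.
\begin{enumerate}
\item \textbf{Leakage.} Under the partite planted clique conjecture, for each constant $C>1$, every graph has a scheme with share size $C\log k$ that tolerates leakage $\Omega_C(\log k)$ (Proposition~\ref{prop:clique}). So for graphs the answer to our question is $\Theta_C(\log k)$.
\item \textbf{Share size.} Given exponentially secure pseudorandom generators, any share size $\omega(\log k)$ suffices for secrecy against all independent sets (Section~\ref{sec:matching}).
\item \textbf{Advantage.} A dealer who flips the secret with probability $\delta$ before sharing it limits every attack to advantage $1-2\delta$.
\end{enumerate}

For $3$-uniform hypergraphs the same attack reaches much longer shares, using a larger coalition.

\begin{theorem}\label{thm:hyper}
For every $n\ge1$ there is an explicit $3$-uniform hypergraph on $k=4n^2+4n$ parties with the following property. For every scheme with share size $\sigma$ and error $\delta$, some independent set of $3n^2+2n$ parties has an attack of size $\poly(n,2^\sigma)$ and advantage at least $1-2\delta-8\sqrt{\sigma/n}$.
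\end{theorem}

Thus for $\log k\le\sigma\le\sqrt k/1000$, the shares give no more security than a single key of $O(\sigma)$ bits. Exhaustive search over all the shares would take time $2^{k\sigma}$.

\subsection{Our proof}
The public information defines a table $T_{uv}\colon\Sigma^2\to\{0,1\}$ on each edge, and the secret is essentially the average of $T_{uv}(x_u,x_v)$ over the edges. The attacker must estimate this average without seeing both endpoints of any edge.

The attacker can evaluate $T_{uv}(a,x_v)$ for every corrupted neighbor $v$ of $u$ and every guess $a$ for the share of $u$. Suppose that the corrupted neighbors of a typical $u$ form a good sample of all its neighbors, simultaneously for all $2^\sigma$ guesses. Then the attacker knows approximately how each guess fares against the true shares on the other side of the graph. From this knowledge we build a zero-sum game between the two sides. The true shares are an approximate saddle point of this game, and their payoff is the secret. The value of the game can be computed without finding them.

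The main work is to construct a graph in which an \emph{independent set} is such a sample. A typical vertex needs many more than $\sigma=C\log k$ corrupted neighbors, and they must look random to it. A random graph of density $p$ is not good enough. Its independent sets have $O(p^{-1}\log k)$ vertices, so they handle only bounded $C$.

We use the $h\times h$ Hadamard matrix $W$. One can couple two uniformly random vectors $X,Y\in\{\pm1\}^h$ so that every product $X_iW_{ij}Y_j$ has a negative bias of order $h^{-1/2}$. Adjacency in our graph requires $m=\sqrt h\log h$ such products to be positive. Vertices drawn using the coupling are therefore adjacent less often than random vertices, by a factor of nearly $h$. Each side, viewed alone, still behaves like $h$ independent samples. A vertex name has only about $m$ bits, and the ratio $h/m$ is unbounded. We combine $\Theta((\log k)/m)$ blocks of this kind and remove the few remaining edges with short linear-algebraic tags.

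\section{Proof of Theorem~\ref{thm:main}}

Let $R$ be a bipartite graph with at least one edge. Write $R(u)$ for the neighborhood of $u$, and $\nu_u(f)$ for the average of a function $f$ over $R(u)$.

\begin{definition}\label{def:sampler}
An \emph{$(\ell,\sigma,\gamma)$ independent sampler} for $R$ consists of a positive integer $D\le\ell$ and a random list $L$ of at most $\ell$ vertices, repetitions allowed, that never spans an edge. The estimates
\[ \hat\nu_u(f)=\frac1D\sum_{v\in L:\ v\in R(u)}f(v) \]
must satisfy the following condition. For any fixed families $\mathcal F_u$, each consisting of at most $2^\sigma$ functions $R(u)\to[0,1]$,
\[ \E\max_{f\in\mathcal F_u}\bigl|\hat\nu_u(f)-\nu_u(f)\bigr|\le\gamma . \]
Here the expectation is over $L$ and over the left endpoint $u$ of an independent, uniformly random edge. The same must hold for the right endpoint.
\end{definition}

The theorem follows from two propositions. The first turns a sampler into an attack.

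\begin{proposition}\label{prop:attack}
Suppose that a bipartite graph $R$ on $k$ vertices has an $(\ell,\sigma,\gamma)$ independent sampler. For every scheme for $R$ with share size $\sigma$ and error $\delta$, some independent set of at most $\ell$ parties has an attack of size $\poly(k,\ell,2^\sigma)$ and advantage at least $1-2\delta-4\gamma$.
\end{proposition}

The second constructs the sampler.

\begin{proposition}\label{prop:sampler}
Let $h\ge4$ be a power of $4$, let $m=\sqrt h\log h$, and let $t\ge1$ be an integer. There is an explicit bipartite graph on $2t\,h^m2^{9tm}$ vertices that has, for every $\sigma\ge1$, an $(\ell,\sigma,\gamma)$ independent sampler with
\[ \ell=th\,2^{m+2},\qquad \gamma=6\sqrt{\frac{\sigma}{th}}+16\sqrt{\frac mh}. \]
The sampler does not depend on $\sigma$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h$ be the least power of $4$ with $h\ge4$ and $h/m\ge172^2B$. Then $\sqrt h=O(B\log B)$ and $m=O(B\log^2B)$. For large enough $c_0$, the hypothesis on $k$ gives $\log k\ge20m\log h$.

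Set $t=\lfloor(\log k)/(10m)\rfloor$, so that $t\ge2\log h$ and $t\ge(\log k)/(20m)$. Both $h^m$ and $2t$ are at most $2^{tm/2}$. Hence the graph of Proposition~\ref{prop:sampler} has at most $2^{10tm}\le k$ vertices, and we pad it with isolated vertices. Since $\sigma/(th)\le20Cm/h$,
\[ 4\gamma\le4\bigl(6\sqrt{20}+16\bigr)\sqrt{Cm/h}\le172\sqrt{Cm/h}\le\epsilon . \]
Finally, $\ell=th\,2^{m+2}$ is at most $k$ and at most $2^{O(B\log^2B)}\log k$. Apply Proposition~\ref{prop:attack}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:attack}}
We begin with a deterministic statement. Consider a bipartite graph with tables $T_{uv}\colon\Sigma^2\to[0,1]$ on its edges, and an unknown assignment $x$ of elements of $\Sigma$ to its vertices. Let $(u,v)$ be a uniformly random edge, and define
\[ \val=\E\,T_{uv}(x_u,x_v),\qquad f_u(a)=\E[T_{uv}(a,x_v)\mid u],\qquad g_v(b)=\E[T_{uv}(x_u,b)\mid v]. \]

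\begin{lemma}\label{lem:game}
Given the tables and any functions $\hat f_u,\hat g_v\colon\Sigma\to\mathbb Q$, one can compute in polynomial time a number $\widehat\val\in[0,1]$ such that
\[ |\widehat\val-\val|\le\Delta:=\E\|\hat f_u-f_u\|_\infty+\E\|\hat g_v-g_v\|_\infty . \]
\end{lemma}

\begin{proof}
Let $y$ assign a probability distribution on $\Sigma$ to each left vertex, and let $z$ do the same on the right. Extend all functions linearly to distributions, and put
\[ \Phi(y,z)=\E\bigl[\hat f_u(y_u)+\hat g_v(z_v)-T_{uv}(y_u,z_v)\bigr]. \]
We have $\E\,T_{uv}(y_u,x_v)=\E f_u(y_u)$ and $\E\,g_v(x_v)=\val$. Therefore, for every $y$,
\[ \Phi(y,x)-\val=\E\bigl[\hat f_u(y_u)-f_u(y_u)\bigr]+\E\bigl[\hat g_v(x_v)-g_v(x_v)\bigr]\in[-\Delta,\Delta]. \]
In the same way, $|\Phi(x,z)-\val|\le\Delta$ for every $z$. It follows that
\[ \val-\Delta\le\min_z\Phi(x,z)\le\max_y\min_z\Phi(y,z)\le\max_y\Phi(y,x)\le\val+\Delta . \]
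The middle quantity is the optimum of a linear program in $y$ and real variables $\theta_v$: maximize $\E[\hat f_u(y_u)+\theta_v]$ subject to
\[ \theta_v\le\hat g_v(b)-\E[T_{uv}(y_u,b)\mid v]\qquad\text{for all non-isolated $v$ and all }b\in\Sigma . \]
Output the point of $[0,1]$ closest to this optimum.
\end{proof}

To prove the proposition, draw $L$ independently of the dealer. The attacker computes the tables $T_{uv}(a,b)=\Rec(P,\{u,v\},(a,b))$ using at most $k^24^\sigma$ queries. For a left vertex $u$, let
\[ \mathcal F_u=\{v\mapsto T_{uv}(a,x_v):a\in\Sigma\}. \]
The true average of the function indexed by $a$ is $f_u(a)$. Let $\hat f_u(a)$ be its estimate under $\hat\nu_u$, which uses only shares of members of $L$. Define $\hat g_v$ symmetrically.

The families are determined by $(P,x)$ and so are independent of $L$. Hence $\E\Delta\le2\gamma$ for either value of the secret. Correctness gives $\E|\val-s|\le\delta$, and so
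\[ \E|\widehat\val-s|\le\delta+2\gamma . \]
The attacker accepts with probability $\widehat\val$. Its advantage is at least $1-2\delta-4\gamma$ on average over $L$, and therefore for some fixed $L$. \qed

\subsection{The graph and the coalition}\label{sec:graph}
Fix $h$, $m$ and $t$ as in Proposition~\ref{prop:sampler}. Note that $m$ is an integer with $\sqrt h\le m\le h$. Let $W\in\{\pm1\}^{h\times h}$ be the Walsh--Hadamard matrix, which is symmetric and satisfies $W^2=hI$. Set
\[ d=8tm,\qquad p=2^{-m-1},\qquad N=th/p . \]

\begin{construction}\label{con:graph}
A \emph{body} is a triple $(\alpha,i,\xi)\in[t]\times[h]^m\times\{\pm1\}^{t\times m}$. We call $\alpha$ its \emph{block}. A left body $(\alpha,i,\xi)$ \emph{matches} a right body $(\beta,j,\eta)$ if
\begin{equation}\label{eq:match}
\xi_{\beta,c}\,W_{i_c,j_c}\,\eta_{\alpha,c}=1\qquad\text{for all }c\in[m].
\end{equation}
A vertex on either side consists of a body and a \emph{tag} in $\F_2^d$. A left vertex and a right vertex are adjacent if their bodies match and their tags have inner product $1$.
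\end{construction}

Each side has $t\,h^m2^{9tm}$ vertices. Those with tag zero are isolated. Every other vertex is adjacent to exactly a $p$ fraction of the opposite side. In particular, each endpoint of a random edge is uniform among the non-isolated vertices of its side.

\begin{construction}\label{con:sampler}
The sampler has $D=th$, and it draws $L$ as follows.
\begin{enumerate}
\item Independently for each $(\alpha,\beta,c)\in[t]\times[t]\times[m]$, draw a standard Gaussian vector $Z\in\mathbb R^h$, and put $X^{\alpha\beta c}=\sign(Z)$ and $Y^{\alpha\beta c}=\sign(-WZ)$.
\item Draw $N$ left \emph{candidates}. Each picks $(\alpha,i)$ uniformly and independently, and takes the body with $\xi_{\beta,c}=X^{\alpha\beta c}_{i_c}$. Draw $N$ right candidates in the same way, with $(\beta,j)$ uniform and $\eta_{\alpha,c}=Y^{\alpha\beta c}_{j_c}$.
\item Mark a candidate as \emph{discarded} if it matches more than $d/4$ opposite candidates. Let $\Gamma$ be the bipartite graph on all $2N$ candidates whose edges are the matching pairs in which neither member is discarded.
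\item Give the right candidates independent uniform tags. Then give each left candidate an independent tag, uniform among those orthogonal to the tags of its $\Gamma$-neighbors.
\item Let $L$ be the list of candidates that are not discarded.
\end{enumerate}
\end{construction}

Any two members of $L$ with matching bodies have orthogonal tags, so $L$ spans no edge. Its length is at most $2N=th\,2^{m+2}$. Since $W/\sqrt h$ is orthogonal, the array $X$ consists of independent uniform signs, and so does the array $Y$. The two arrays are correlated with each other, which is why few candidates are discarded.

\begin{lemma}\label{lem:discard}
Each candidate is discarded with probability at most $h^{-0.4}$.
\end{lemma}

\begin{proof}
For any $i,j\in[h]$, the standard Gaussians $Z_i$ and $W_{ij}(-WZ)_j/\sqrt h$ have correlation $-h^{-1/2}$. By Sheppard's formula, their signs agree with probability
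\[ \frac12-\frac1\pi\arcsin(h^{-1/2})\le\frac12\Bigl(1-\frac2{\pi\sqrt h}\Bigr). \]
For a left and a right candidate, the $m$ conditions in~\eqref{eq:match} involve independent Gaussian vectors. So the two match with probability at most
\[ 2^{-m}\exp\Bigl(-\frac{2m}{\pi\sqrt h}\Bigr)=2^{-m}h^{-2/(\pi\ln2)}\le2^{-m}h^{-0.9}. \]
A candidate therefore has at most $N2^{-m}h^{-0.9}=2th^{0.1}$ matches in expectation. By Markov's inequality, it has more than $d/4=2tm$ with probability at most $h^{0.1}/m\le h^{-0.4}$.
\end{proof}

The right tags are uniform by construction. The left tags are very nearly so.

\begin{lemma}\label{lem:tags}
Conditioned on any outcome of steps (1)--(3), the $N$ left tags are within total variation distance $2N2^{-d/2}$ of independent uniform tags.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the law of all $2N$ tags. Let $\mathcal P'$ be the law obtained by exchanging the roles of the two sides in step (4). Call an assignment of tags \emph{good} if every edge of $\Gamma$ receives orthogonal tags, and the tags on the $\Gamma$-neighborhood of every candidate are linearly independent. If $\Gamma$ has $e$ edges, each good assignment has probability exactly $2^{e-2Nd}$ under both $\mathcal P$ and $\mathcal P'$.

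Suppose that at most $d/4$ vectors are drawn independently, each uniformly from a subspace of dimension at least $3d/4$. They are linearly dependent with probability at most $\sum_{0\le a<d/4}2^{a-3d/4}\le2^{-d/2}$. Under $\mathcal P$, this applies to the neighborhood of each left candidate. After conditioning on the right tags, it also applies to the neighborhood of each right candidate.

Hence $\mathcal P$ is good with probability at least $1-2N2^{-d/2}$, and so it is within distance $2N2^{-d/2}$ of $\mathcal P'$. Under $\mathcal P'$ the left tags are independent and uniform.
\end{proof}

\subsection{Sampling from a product set}
We use two standard inequalities; see~\cite[Chapters 2 and 11]{BLM}. Call $V$ \emph{$\theta$-subgaussian} if $\E e^{\lambda V}\le e^{\lambda^2\theta/2}$ for all real $\lambda$.

\begin{fact}\label{fact:standard}
(a) If $V_1,\dots,V_K$ are $\theta$-subgaussian, then $\E\max_a|V_a|\le\sqrt{2\theta\ln(2K)}$. This is at most $2\sqrt{\theta\sigma}$ when $K\le2^\sigma$ and $\sigma\ge1$.

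(b) If $v_1,\dots,v_N$ are independent, $\mathcal F$ is a finite family of bounded functions, and $\chi_1,\dots,\chi_N$ are independent uniform signs, then
\[ \E\max_{F\in\mathcal F}\Bigl|\sum_a\bigl(F(v_a)-\E F(v_a)\bigr)\Bigr|\le2\,\E\max_{F\in\mathcal F}\Bigl|\sum_a\chi_aF(v_a)\Bigr| . \]
\end{fact}

Within a block, the possible candidates that match a given vertex form a product set with $m$ factors. It is essential that the next bound does not deteriorate with $m$. Its proof combines two ideas of Hoeffding~\cite[Sections 5 and 6]{Hoe}.

\begin{lemma}\label{lem:product}
Let $\Omega$ be a finite set, and let $1\le n\le n_1,\dots,n_m\le h$ be integers. Independently for each $c\in[m]$, choose a uniform subset $J_c\subseteq[h]$ of size $n_c$ and independent uniform marks $\omega^c_j\in\Omega$ for $j\in[h]$. Let $\phi\colon([h]\times\Omega)^m\to[0,1]$ have mean $\bar\phi$. Let $A$ be the average of
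\[ \phi\bigl((j_1,\omega^1_{j_1}),\dots,(j_m,\omega^m_{j_m})\bigr)\qquad\text{over }j\in J_1\times\dots\times J_m . \]
Then $A-\bar\phi$ is $\frac1{4n}$-subgaussian.
\end{lemma}

\begin{proof}
Fix $\lambda$. We first show that $\E e^{\lambda A}$ does not decrease if the points $(j,\omega^c_j)$, $j\in J_c$, are replaced by $n_c$ independent uniform points of $[h]\times\Omega$. Condition on the points used in all the other coordinates. Then $A=n_c^{-1}\sum_{j\in J_c}\psi(j,\omega^c_j)$ for a fixed function $\psi$. Put $b_j=\E_\omega e^{\lambda\psi(j,\omega)/n_c}>0$. By Maclaurin's inequality,
\[ \E e^{\lambda A}=\E_{J_c}\prod_{j\in J_c}b_j\le\Bigl(\frac1h\sum_{j=1}^hb_j\Bigr)^{n_c}. \]
The right side is the value of $\E e^{\lambda A}$ after the replacement.

Make the replacement in each coordinate in turn, and call the new points $z^c_1,\dots,z^c_{n_c}$. Now $A$ is the average, over all choices of injections $\iota_c\colon[n]\to[n_c]$, of
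\[ \frac1n\sum_{a=1}^n\phi\bigl(z^1_{\iota_1(a)},\dots,z^m_{\iota_m(a)}\bigr). \]
Each such expression is a mean of $n$ independent $[0,1]$-valued variables with expectation $\bar\phi$. Jensen's inequality and Hoeffding's lemma give $\E e^{\lambda(A-\bar\phi)}\le e^{\lambda^2/(8n)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sampler}}
We verify Definition~\ref{def:sampler} for Constructions~\ref{con:graph} and~\ref{con:sampler}, starting with left vertices. Let $v_1,\dots,v_N$ be the right candidates together with their tags. Extend each $f\in\mathcal F_u$ by zero outside $R(u)$, and define
\[ \tilde\nu_u(f)=\frac1{th}\sum_{a=1}^Nf(v_a),\qquad \bar\nu_u(f)=\E\bigl[\tilde\nu_u(f)\bigm|Y\bigr]. \]
We pass from $\hat\nu_u$ to $\tilde\nu_u$, then to $\bar\nu_u$, and then to $\nu_u$. All maxima are over $f\in\mathcal F_u$.

\medskip\noindent\emph{Discarded candidates.}
The estimates $\hat\nu_u$ and $\tilde\nu_u$ differ only in the discarded candidates adjacent to $u$. At least half of the left vertices are non-isolated, so a fixed right vertex is adjacent to a random non-isolated $u$ with probability at most $2p$. By Lemma~\ref{lem:discard},
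\begin{equation}\label{eq:step1}
\E\max|\hat\nu_u(f)-\tilde\nu_u(f)|\le\frac{2pN}{th}\,h^{-0.4}=2h^{-0.4}.
\end{equation}
The next two steps hold for every fixed non-isolated $u$. Let its body be $(\alpha,i,\xi)$.

\medskip\noindent\emph{The choice of candidates.}
Given $Y$, the vertices $v_1,\dots,v_N$ are independent. Let $K$ be the number of them that are adjacent to $u$. Unconditionally each $v_a$ is a uniform right vertex, so $\E K=pN=th$. Given the $v_a$, the sum $\sum_a\chi_af(v_a)$ is $K$-subgaussian. Applying Fact~\ref{fact:standard}(b) conditionally on $Y$, and then Fact~\ref{fact:standard}(a),
\begin{equation}\label{eq:step2}
\E\max|\tilde\nu_u(f)-\bar\nu_u(f)|\le\frac2{th}\,\E\bigl[2\sqrt{K\sigma}\bigr]\le4\sqrt{\frac\sigma{th}} .
\end{equation}

\medskip\noindent\emph{The choice of signs.}
Let $\Omega=\{\pm1\}^{[t]\setminus\{\alpha\}}$. For $\beta\in[t]$, $c\in[m]$ and $j\in[h]$, define
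\[ J_{\beta c}=\bigl\{j'\in[h]:\xi_{\beta,c}W_{i_c,j'}Y^{\alpha\beta c}_{j'}=1\bigr\},\qquad \omega^{\beta c}_j=\bigl(Y^{\alpha'\beta c}_j\bigr)_{\alpha'\ne\alpha}\in\Omega . \]
These depend on disjoint entries of $Y$. So the $J_{\beta c}$ are uniformly random subsets of $[h]$, the marks $\omega^{\beta c}_j$ are uniform, and all of them are mutually independent. A right candidate that picks $(\beta,j)$ matches $u$ exactly when $j\in\prod_cJ_{\beta c}$.

If a body $(\beta,j,\eta)$ matches $u$, then~\eqref{eq:match} determines row $\alpha$ of $\eta$ from $\beta$ and $j$. The matching bodies in block $\beta$ are therefore in bijection with $([h]\times\Omega)^m$. Given $f$, let $\phi_\beta\colon([h]\times\Omega)^m\to[0,1]$ be the average of $f$ over the neighbors of $u$ with the corresponding body. Let $\bar\phi_\beta$ be its mean. Let $A_\beta$ be its average over the marked product set $\prod_cJ_{\beta c}$, as in Lemma~\ref{lem:product}, with $A_\beta=0$ if this set is empty.

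Exactly half of all tags turn a matching body into a neighbor of $u$, and $N/(th)=2^{m+1}$. Hence
\[ \nu_u(f)=\frac1t\sum_\beta\bar\phi_\beta,\qquad \bar\nu_u(f)=\frac1t\sum_\beta M_\beta A_\beta,\qquad\text{where }M_\beta=\prod_{c=1}^m\frac{2|J_{\beta c}|}h . \]

Call block $\beta$ \emph{small} if $|J_{\beta c}|<h/4$ for some $c$. Put $A'_\beta=\bar\phi_\beta$ for small blocks and $A'_\beta=A_\beta$ for the others. For every $f$,
\[ |M_\beta A_\beta-A'_\beta|\le|M_\beta-1|+\one[\beta\text{ is small}], \]
and the right side does not depend on $f$. We have $\E M_\beta=1$ and $\E M_\beta^2=(1+1/h)^m\le1+2m/h$, so $\E|M_\beta-1|\le\sqrt{2m/h}$. By Chebyshev's inequality and a union bound over $c$, a block is small with probability at most $4m/h$.

Now condition on all the sizes $|J_{\beta c}|$. The differences $A'_\beta-\bar\phi_\beta$ are independent across blocks. Each is $(1/h)$-subgaussian, by Lemma~\ref{lem:product} with $n=h/4$. Their average is thus $1/(th)$-subgaussian, and Fact~\ref{fact:standard}(a) gives
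\begin{equation}\label{eq:step3}
\E\max|\bar\nu_u(f)-\nu_u(f)|\le2\sqrt{\frac\sigma{th}}+\sqrt{\frac{2m}h}+\frac{4m}h .
\end{equation}

\medskip\noindent\emph{Right vertices.}
The proof of~\eqref{eq:step1} applies to both sides. The proofs of~\eqref{eq:step2} and~\eqref{eq:step3} apply to right vertices, with $X$ in place of $Y$, if the left tags are replaced by independent uniform ones. For a right vertex $v$, the quantity $\max|\tilde\nu_v(f)-\nu_v(f)|$ always lies in $[0,1/p]$. By Lemma~\ref{lem:tags}, the replacement changes its expectation by at most
\begin{equation}\label{eq:step4}
2N2^{-d/2}/p=th\,2^{2m+3-4tm}\le8h\,2^{-m}\le8/h .
\end{equation}
Here we used $t\le2^{tm}$ and $2^m=h^{\sqrt h}\ge h^2$.

Each of $h^{-0.4}$, $m/h$ and $1/h$ is at most $\sqrt{m/h}$. Adding \eqref{eq:step1}--\eqref{eq:step4} bounds the error on either side by $6\sqrt{\sigma/(th)}+16\sqrt{m/h}$. \qed

\section{Cryptographic applications}

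\subsection{Hypergraph secret sharing}
When hyperedges have three members, the coalition can switch edges on and off by corrupting helper parties. Helpers of this kind are familiar from entropy lower bounds~\cite{Csi97,Bei,Wil}. They let us apply Lemma~\ref{lem:game} without any special graph.

\begin{proof}[Proof of Theorem~\ref{thm:hyper}]
The parties are $u_i$, $v_j$ and $w_{ij}$ for $i,j\in[2n]$. The hyperedges are the triples $\{u_i,v_j,w_{ij}\}$. Choose $I\subseteq[2n]$ by taking one random element from each of the pairs $\{1,2\},\dots,\{2n-1,2n\}$. Choose $J$ independently in the same way, and corrupt
\[ L=\{u_i:i\in I\}\cup\{v_j:j\in J\}\cup\{w_{ij}:(i,j)\notin I\times J\}. \]
This set is independent and has $3n^2+2n$ members. Define
\[ T_{ij}(a,b)=\Rec\bigl(P,\{u_i,v_j,w_{ij}\},(a,b,x_{w_{ij}})\bigr). \]
The coalition knows this table whenever $(i,j)\notin I\times J$. Apply Lemma~\ref{lem:game} to the complete bipartite graph between the complements of $I$ and $J$, with the estimates
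\[ \hat f_i(a)=\frac1n\sum_{j\in J}T_{ij}(a,x_{v_j}),\qquad \hat g_j(b)=\frac1n\sum_{i\in I}T_{ij}(x_{u_i},b). \]
The coalition can compute these for all $i\notin I$ and $j\notin J$.

Fix $(P,x)$, $I$ and $i\notin I$. Over the choice of $J$, the difference $\hat f_i(a)-f_i(a)$ is the average of $n$ independent symmetric variables in $[-1,1]$, one for each pair. It is therefore $(1/n)$-subgaussian. Fact~\ref{fact:standard}(a) gives $\E\|\hat f_i-f_i\|_\infty\le2\sqrt{\sigma/n}$, and the same holds for $\hat g_j$.

Thus $\E|\widehat\val-s|\le\delta+4\sqrt{\sigma/n}$. Accepting with probability $\widehat\val$ achieves the claimed advantage on average over $L$, and hence for some fixed $L$.
\end{proof}

\subsection{Matching schemes}\label{sec:matching}
The two schemes below justify the tightness claims of Section~\ref{sec:main}. We claim no novelty for them. The first is a partite form of the planted clique approach of~\cite{ABIKN}.

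In the \emph{$k$-partite planted clique problem} with parts of size $M$, one sees a table $T^0_{uv}\in\{0,1\}^{M\times M}$ for every pair $u<v$ in $[k]$. In the null case all entries are uniform. In the planted case one also draws a uniform $y\in[M]^k$ and sets $T^0_{uv}(y_u,y_v)=1$ for all pairs. The partite planted clique conjecture (see~\cite{BB}), in the form we use, says that polynomial-size circuits distinguish the two cases with advantage $o(1)$ when $M=\lceil k^{1+\epsilon}\rceil$ and $\epsilon>0$ is constant.

\begin{proposition}\label{prop:clique}
Let $M\ge k$, and suppose that circuits of size $S$ distinguish these two cases with advantage at most $\zeta$. For every graph $R$ on $k$ vertices and every $\ell$, there is a scheme with error $0$ and share size $\sigma=\lceil\log M\rceil+\ell+1$ such that every attack of size $S/\poly(k,2^\sigma)$ by an independent set of at most $\ell$ parties has advantage at most $2\zeta+6\sqrt{k/M}$.
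\end{proposition}

\begin{proof}
The shares are independent and uniform in $\Sigma$. For each edge $uv$, the dealer publishes a table $T_{uv}\in\{0,1\}^{\Sigma\times\Sigma}$ that is uniform except that $T_{uv}(x_u,x_v)=s$. Reconstruction is a table lookup. Fix $s$, an independent set $L$ with $|L|\le\ell$, and the shares $x_L$. It suffices to show that the tables are indistinguishable from uniform ones, up to advantage $\zeta+3\sqrt{k/M}$.

For $w\notin L$, let $Q_w$ consist of the rows $T_{uw}(x_u,\cdot)$ for $u\in L\cap R(w)$. Let $K_w\subseteq\Sigma$ be the set of positions at which all these rows equal $s$. Given all the $Q_w$, the shares $x_w$ are independent, and each is uniform in $K_w$.

If the rows were uniform, $|K_w|$ would be binomial with mean $\mu_w\ge2^{\sigma-\ell}\ge2M$. The true law of $Q_w$ has density $|K_w|/\mu_w$ with respect to the uniform law, so its $\chi^2$-divergence is at most $1/(2M)$. The $Q_w$ are independent, so their joint law is within total variation distance $\frac12(e^{k/(2M)}-1)^{1/2}\le\frac12\sqrt{k/M}$ of uniform. For uniform rows, Chebyshev's inequality shows that all $|K_w|\ge M$ except with probability $2k/M$.

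Given an instance $T^0$, the reduction samples uniform rows $Q_w$. If all $|K_w|\ge M$, it picks random injections $\iota_w\colon[M]\to K_w$, and for every edge $ww'$ outside $L$ it sets
\[ T_{ww'}\bigl(\iota_w(a),\iota_{w'}(b)\bigr)=T^0_{ww'}(a,b)\oplus s\oplus1 . \]
It fills all remaining entries uniformly. A null instance produces exactly uniform tables. A planted instance produces tables within distance $\frac12\sqrt{k/M}+2k/M\le3\sqrt{k/M}$ of the real ones, with $x_w=\iota_w(y_w)$.
\end{proof}

Under the conjecture, then, shares of $C\log k$ bits tolerate leakage $(C-1-\epsilon)\log k-O(1)$ for any constant $\epsilon>0$.

The second scheme is the standard one based on encryption (see~\cite{ABIKLV}). Let $R$ be $r$-uniform for a constant $r$, and let $G\colon\{0,1\}^\sigma\to\{0,1\}^R$ be a pseudorandom generator. Each share is a random seed. For each hyperedge $e$, the dealer publishes $s\oplus\bigoplus_{v\in e}G(x_v)_e$.

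An independent set misses a member of every hyperedge. Replacing the outputs of the honest parties' seeds by uniform strings, one party at a time, therefore hides $s$. If $G$ has security $2^{\Omega(\sigma)}$, the scheme has security $2^{\Omega(\sigma)}/\poly(k)$ against all independent sets. This matches Corollary~\ref{cor:main}. For $\sigma=\omega(\log k)$ it also matches the running time in Theorem~\ref{thm:hyper}, up to the constant in the exponent.

\subsection{Remaining questions}
For graphs, the leakage that $C\log k$-bit shares can tolerate has order $\log k$, but our bounds on the constant are far apart: $C-1-o(1)$ and $2^{O(C\log^2C)}$. For $r\ge3$ we have not determined the order. Corollary~\ref{cor:main} caps it at $\log k$, while the scheme of~\cite{BJRZ} conjecturally reaches $(\log k)^{1/(r-1)}$.

\end{document}
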